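# Constrained Top-K Selection Below the Cost of the Exponential Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy Top-K and the Exponential Mechanism can select $k$ out of $n$ queries when only certain sets, such as the tours of a graph, are allowed. Their total error grows like $k^2$. Approximate differential privacy gives better rates for unconstrained selection and for some special constraints. In this paper we show that the quadratic rate can be beaten under *every* constraint. For $\delta\ge k^{-C}$, we give an $(\epsilon,\delta)$-differentially private mechanism with expected error at most $8k^{2-\gamma}\ln(en/k)/\epsilon$, where $\gamma>0$ depends only on $C$. We also show that this gain cannot come from composition. For one constraint on polynomially many queries, every adaptive composition of pure mechanisms has error $\Omega(k^2/\epsilon)$, even with advanced composition and output-dependent budgets.

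## 1 Introduction

Many differentially private analyses begin by choosing a few items from a large collection. The choice often has to obey public rules. The selected links must form a route, or the selected features must be compatible with one another. The privacy budget spent on this choice limits the accuracy of everything that follows.

The standard tools are the Exponential Mechanism [1], Noisy Max and Sparse Vector. Ding, Wang, Zhang and Kifer [2] showed that a closer privacy analysis gets more out of the last two. Their proof for Noisy Top-K changes only the noise of the $k$ winners.

That proof strategy tolerates constraints. Suppose we have $n$ queries of sensitivity 1 and a public family $\mathcal F$ of allowed $k$-sets. Add Laplace$(2k/\epsilon)$ noise to each query and return the allowed set with the largest noisy total. On an adjacent database, raising each winner's noise by 2 keeps that set ahead of all others. Thus, under pure differential privacy, constraints come at no additional privacy cost. The error is $O(k^2\ln(en/k)/\epsilon)$, as it is for the Exponential Mechanism.

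Under approximate differential privacy, unconstrained selection becomes more accurate. One selects the queries one at a time and applies advanced composition [3], which replaces $k^2$ by $k^{3/2}$. With constraints this approach fails, since an early choice may rule out every good completion. This raises a basic question: is the quadratic rate necessary for some constraint?

We show that it is not. The Exponential Mechanism maximizes the expected total plus the entropy of the output. Our mechanism also rewards the information that random samples from the output carry about it, at many sample sizes. These terms damp the changes in the output distribution that one person can cause.

Our contributions are the following:

- We give a method for bounding high moments of the privacy loss of a regularized selection mechanism (Lemmas 1 and 2).
- For every $\mathcal F$ and every $\delta\ge k^{-C}$, we obtain error $8k^{2-\gamma}\ln(en/k)/\epsilon$ with $\gamma=\Omega(1/\ln(C+1))$ (Theorem 1). To our knowledge, this is the first polynomial improvement on the Exponential Mechanism that covers arbitrary constraints and depends only logarithmically on $n$.
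- We extend the result to linear optimization over any polytope in the $\ell_1$ ball. The error is sublinear in the logarithm of the number of vertices (Corollary 2).
- We prove that adaptive compositions of pure mechanisms, including those of [2], cannot improve on $k^2/\epsilon$ in general (Theorem 2).

We do not determine the optimal exponent, which lies between $3/2$ and $2-\gamma$. Our $\gamma$ is small and our mechanism takes exponential time, so the gain is asymptotic and we report no experiments.

Section 2 reviews related work and Section 3 sets up notation. Section 4 presents the proof technique, Section 5 the mechanism, and Section 6 the lower bound. Section 7 proves the main lemma and Section 8 concludes. The Appendix contains the remaining proofs.

## 2 Related Work

Unconstrained top-$k$ selection is well understood. Durfee and Rogers [4] and Qiao et al. [5] obtain the advanced composition rate with one round of noise. Steinke and Ullman [6] prove a lower bound of order $k^{3/2}\ln(n/k)$ for constant $\epsilon$ and small $\delta$. Free gap information was extended to the Exponential Mechanism in [7].

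Gupta et al. [8] initiated private combinatorial optimization, and Sealfon [9] studied graphs with private edge weights. When every weight may change by 1, spanning trees have optimal error about $k^2$ under pure privacy [10] and about $k^{3/2}$ under approximate privacy [11]. The latter algorithm relies on the greedy structure of spanning trees. Further lower bounds for graph problems appear in [12].

For arbitrary $\mathcal F$, we know of two earlier bounds. The Exponential Mechanism has error $O(k\ln|\mathcal F|/\epsilon)$. Adding Gaussian noise to all the queries gives $O(\sqrt{nk\ln|\mathcal F|\ln(1/\delta)}/\epsilon)$. Both bounds are at least quadratic when $\ln|\mathcal F|\ge k$ and $n\ge k^2$.

The power of composition has also been studied. Answering a question of Steinke, Leeman and Manurangsi [13] nearly match the Exponential Mechanism with adaptive Gaussian queries. Asi et al. [14] prove a selection lower bound for Gaussian queries that are sums over users. Our lower bound allows arbitrary pure mechanisms on the query answers, with adaptive [15] and output-dependent [2, 16] budgets.

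Our proofs draw on several known ideas. Approximating a vector by samples is Maurey's method [17], and conditioning on a few coordinates to control variance underlies correlation rounding [18]. Lemma 2 is an almost-orthogonality argument, similar in spirit to the inversion of small-order fractional integrals [19]. The lower bound uses the integration by parts behind fingerprinting [6, 20]. Its hard instance is a random list-recoverable code, and codes of this kind play a similar role in the query lower bound of Yamakawa and Zhandry [21].

## 3 Notation and Background

The answers to the $n$ queries form a vector $x\in\mathbb R^n$. Since each query has sensitivity 1, we call $x$ and $x'$ *adjacent* if $\|x-x'\|_\infty\le1$. All mechanisms in this paper access the database through $x$. The *error* of a mechanism with output $\hat S\in\mathcal F$ is
$$\max_{S\in\mathcal F}x(S)-\mathbb E\,x(\hat S).$$

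**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $\mathcal F$ | nonempty public family of $k$-subsets of $\{1,\dots,n\}$ |
| $x(S)$ | $\sum_{i\in S}x_i$ |
| $\mu_x$ | output distribution on input $x$ |
| $H(\mu)$ | Shannon entropy, in nats |
| $\lVert g\rVert_r$ | $(\mathbb E\lvert g\rvert^r)^{1/r}$ |
| $K,\ b$ | numbers with $K\ge\ln\lvert\mathcal F\rvert$, $b\ge\ln(n/k)$ and $K\ge b>0$ |

One can always take $K=k\ln(en/k)$ and $b=\ln(en/k)$.

### 3.1 Formal Privacy

**Definition 1 (Differential Privacy [22, 23]).** A mechanism satisfies $(\epsilon,\delta)$-differential privacy if $\mu_x(E)\le e^\epsilon\mu_{x'}(E)+\delta$ for all adjacent $x,x'$ and all events $E$. It is *pure* if $\delta=0$.

We assume $0<\epsilon\le1$ throughout.

## 4 Sample Regularization

An alignment proof bounds the privacy loss of every output. We will instead bound a high moment of its rate of change.

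**Definition 2 (Score).** Suppose $\mu_x$ has full support on $\mathcal F$ and is continuously differentiable in $x$. Its *score* at $x$ in direction $d\in[-1,1]^n$ is
$$\ell(S)=\frac{\partial}{\partial\theta}\ln\mu_{x+\theta d}(S)\Big|_{\theta=0}.$$

**Lemma 1.** Let $r\ge2$. Suppose $\|\ell\|_r\le\rho$ under $\mu_x$, for every $x$ and $d$. Then the mechanism satisfies $(\epsilon,\delta)$-differential privacy with $\delta=(4\rho/(3\epsilon))^r$.

*Proof.* Let $x'=x+d$, and write $p=\mu_x$ and $p'=\mu_{x'}$. The derivative of the vector $\mu_{x+\theta d}^{1/r}$ is $\mu_{x+\theta d}^{1/r}\,\ell/r$, whose unweighted $r$-norm is at most $\rho/r$. Integrating over $\theta\in[0,1]$ gives
$$\sum_S\big|p(S)^{1/r}-p'(S)^{1/r}\big|^r\le(\rho/r)^r.$$
If $p(S)>e^\epsilon p'(S)$, then
$$p(S)^{1/r}-p'(S)^{1/r}\ge(1-e^{-\epsilon/r})\,p(S)^{1/r}\ge\frac{3\epsilon}{4r}\,p(S)^{1/r}.$$
Such sets $S$ therefore have total probability at most $(4\rho/(3\epsilon))^r$ under $p$. ∎

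**Example 1.** The Exponential Mechanism $\mu_x(S)\propto e^{\beta x(S)/k}$ has score $\beta(f-\mathbb Ef)$, where $f(S)=d(S)/k$. If the elements of $S$ are chosen independently, the score typically has size $O(\beta/\sqrt k)$. Constraints can destroy this cancellation. Let $\mathcal F$ consist of the $k$-sets lying entirely in one of two halves of the queries. Take $x=0$, and let $d$ be $1$ on one half and $-1$ on the other. Then the score is always $\pm\beta$.

In this example, one element of $S$ reveals $f(S)$. In general, a moderate number of random elements estimates $f(S)$ well. This suggests regularizing the distribution of such samples.

**Definition 3 (Samples).** Let $S\sim\mu$. An *$m$-sample* is a sequence $I$ of $m$ independent uniform elements of $S$. We write $\mu^{(m)}$ for its distribution. The mutual information between $S$ and $I$ is
$$\mathcal I_m(\mu)=H(\mu^{(m)})-m\ln k.$$

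The function $\mathcal I_m$ is concave, and $0\le\mathcal I_m(\mu)\le mb$.

**Levels.** Fix integers $r\ge2$ and $J\ge0$, and set
$$\Gamma=36r,\qquad m_j=\Gamma^{J+1-j},\qquad W_j=(4/3)^j,\qquad t_j=W_{j-1}/3.\tag{1}$$
Thus $m_{J+1}=1$ and $W_j=1+t_1+\dots+t_j$. Smaller samples get larger weights.

For $1\le j\le J+1$, let $I_j$ be an $m_j$-sample. For a function $g$ of $I_j$ and a function $\phi$ of $S$, define
$$(P_jg)(S)=\mathbb E[g(I_j)\mid S],\qquad (Q_j\phi)(I_j)=\mathbb E[\phi(S)\mid I_j],\qquad \Pi_j=P_jQ_j.$$
By Jensen's inequality, none of these operators increases $\|\cdot\|_r$. Finally, let
$$A_j=\mathrm{Id}+t_1\Pi_1+\dots+t_j\Pi_j.$$

**Example 2.** For the two halves in Example 1, every sample determines $f$. Hence $\Pi_jf=f$ and $A_J^{-1}f=f/W_J$.

The next lemma says that a comparable reduction holds for every family and every distribution.

**Lemma 2.** For every $\mu$ with full support, $A_J$ is invertible. Moreover, every function $g$ of a 1-sample satisfies
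$$\|A_J^{-1}P_{J+1}g\|_r\le\frac{3}{2W_J}\|g\|_r.$$

The proof is in Section 7.

## 5 Improving the Exponential Mechanism

### 5.1 Sample-Regularized Selection

Our mechanism is Algorithm 1. Removing the boxed term gives the Exponential Mechanism.

> **Algorithm 1: Sample-Regularized Selection**
>
> **Input:** answers $x$, family $\mathcal F$, bounds $K$ and $b$, an integer $C\ge1$, privacy parameters $\epsilon$ and $\delta$.
>
> 1. Set $r=36(C+1)^2$, $\Gamma=36r$ and $J=\lfloor\log_\Gamma(K/b)\rfloor$. Define $m_j,W_j,t_j$ by (1).
> 2. Set $\beta=\epsilon\,\delta^{1/r}W_J/4$.
> 3. Let $\mu_x$ be the distribution on $\mathcal F$ that maximizes
> $$\frac\beta k\,\mathbb E_{S\sim\mu}\,x(S)+H(\mu)+\boxed{\sum_{j=1}^Jt_j\,\mathcal I_{m_j}(\mu)}\,.$$
> 4. Return $\hat S\sim\mu_x$.

**The score equation.** We first connect the mechanism to the operator $A_J$.

**Lemma 3.** The maximizer $\mu_x$ is unique, has full support, and is continuously differentiable in $x$. With the operators defined from $\mu_x$, its score in direction $d$ satisfies
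$$A_J\ell=\beta(f-\mathbb Ef),\qquad f(S)=d(S)/k.$$

*Proof.* The objective is continuous and strictly concave, so it has a unique maximizer.

Suppose that the maximizer has a zero entry, and mix it with the uniform distribution using weight $\lambda$. As $\lambda\to0$, the entropy increases by $\Omega(\lambda\ln(1/\lambda))$. The other terms are concave and bounded, so they decrease by at most $O(\lambda)$. This contradicts optimality.

In the interior of the simplex, the objective is smooth and its Hessian is negative definite. The implicit function theorem therefore gives differentiability.

The first-order condition states that, for a number $c(x)$ independent of $S$,
$$\ln\mu_x(S)+\sum_jt_j\,\mathbb E\big[\ln\mu_x^{(m_j)}(I_j)\mid S\big]=\frac\beta k\,x(S)+c(x).$$
The distribution of $I_j$ given $S$ does not depend on $x$. By Bayes' rule, the derivative of $\ln\mu_x^{(m_j)}$ in direction $d$ is $Q_j\ell$. Differentiating the condition gives $A_J\ell=\beta f+c'$ for a constant $c'$. Since $\mathbb E\,\Pi_j\ell=\mathbb E\ell=0$, we have $c'=-\beta\,\mathbb Ef$. ∎

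**Privacy and accuracy.** We can now prove our main result.

**Theorem 1.** Let $C\ge1$ be an integer, let $(b/K)^C\le\delta\le1$, and set
$$\gamma=\frac1{14\ln(36(C+1))}.$$
For every family $\mathcal F$, Algorithm 1 satisfies $(\epsilon,\delta)$-differential privacy. On every input $x\in\mathbb R^n$, its error is at most
$$\frac{8k\,K^{1-\gamma}\,b^{\gamma}}{\epsilon}.$$

*Proof.* We begin with privacy. Let $g(i)=\beta(d_i-\mathbb Ef)$. Then $|g|\le2\beta$ and $P_{J+1}g=\beta(f-\mathbb Ef)$. Lemmas 2 and 3 give
$$\|\ell\|_r\le\frac{3\beta}{W_J}=\frac34\,\epsilon\,\delta^{1/r}.$$
Privacy follows from Lemma 1.

For accuracy, compare $\mu_x$ with a point mass on an optimal set. The point mass has zero entropy and zero mutual information, so
$$\frac\beta k\cdot\text{error}\le K+b\sum_{j=1}^Jt_jm_j.$$
By (1) and the choice of $J$,
$$\sum_{j=1}^Jt_jm_j=\frac{\Gamma^J}3\sum_{j=1}^J\Big(\frac4{3\Gamma}\Big)^{j-1}\le\frac{\Gamma^J}2\le\frac K{2b}.$$
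Let $a=\ln(4/3)/\ln\Gamma$, so that $W_J\ge\frac34(K/b)^a$. Then
$$\text{error}\le\frac{3kK}{2\beta}\le\frac{8kK}\epsilon\Big(\frac Kb\Big)^{-a}\delta^{-1/r}\le\frac{8kK}\epsilon\Big(\frac Kb\Big)^{-a+C/r}.$$

Since $\Gamma=(36(C+1))^2$ and $\ln(4/3)>2/7$, we have $a\ge2\gamma$. Also,
$$14C\ln(36(C+1))\le14C(C+3.6)\le36(C+1)^2=r,$$
so $C/r\le\gamma$. The final exponent is thus at most $-\gamma$. ∎

### 5.2 Applications

**Arbitrary constraints.** The choice $K=k\ln(en/k)$ and $b=\ln(en/k)$ gives the following bound.

**Corollary 1.** For every $\mathcal F$ and every $\delta\in[k^{-C},1]$, there is an $(\epsilon,\delta)$-differentially private mechanism with error at most $8k^{2-\gamma}\ln(en/k)/\epsilon$.

For example, consider traveling salesman tours in a public graph on $k$ vertices, where one person can change every edge weight by 1. After negating the weights, Corollary 1 gives additive error $O(k^{2-\gamma}\ln k/\epsilon)$. The weights need not be bounded or satisfy the triangle inequality.

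The integer $C$ may also grow with $k$. The improvement factor $k^\gamma$ still tends to infinity whenever $\ln(1/\delta)=k^{o(1)}$.

**General linear objectives.** The proof does not require the selected queries to have equal weights.

**Corollary 2.** Let $\mathcal V$ be a nonempty set of at most $e^K$ vectors in the unit $\ell_1$ ball of $\mathbb R^n$. Let $b=\ln(2n+1)\le K$ and $(b/K)^C\le\delta\le1$. There is an $(\epsilon,\delta)$-differentially private choice of $\hat v\in\mathcal V$ with
$$\max_{v\in\mathcal V}\langle v,x\rangle-\mathbb E\langle\hat v,x\rangle\le8K^{1-\gamma}b^\gamma/\epsilon.$$

*Proof.* Use the $2n+1$ queries $(x,-x,0)$. Each $\langle v,x\rangle$ is the mean answer under a probability distribution $\pi_v$ on these queries. Draw the samples of Definition 3 from $\pi_v$, and replace $x(S)/k$ by $\langle v,x\rangle$.

The mutual information becomes $H(\mu^{(m)})-m\,\mathbb E_{v\sim\mu}H(\pi_v)$, which is concave and lies in $[0,mb]$. Its second term contributes a quantity independent of $x$ to the first-order condition, so the score equation is unchanged. The proof of Lemma 2 uses only that the sampled elements are independent and identically distributed given the output. The proof of Theorem 1 now applies. ∎

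## 6 Limits of Composition

Could the same gain be obtained by calling existing mechanisms in a suitable order? We consider a model that allows any pure mechanisms and charges each one only for the output it produces.

**Definition 4 (Composed Mechanism).** A composed mechanism runs $T$ steps, for any finite $T$, and returns a set determined by the transcript. Given the earlier outputs $h$, step $t$ has a measurable density $p_t(o\mid h,x)$. There are measurable charges $\epsilon_t(h,o)\ge0$ such that
$$p_t(o\mid h,x)\le e^{\epsilon_t(h,o)}\,p_t(o\mid h,x')$$
for all adjacent $x,x'$. The mechanism has *budget* $\epsilon$ if $\sum_t\epsilon_t^2\le\epsilon^2$ on every transcript.

This budget condition is weaker than those of basic composition and the usual advanced composition bounds. The steps may be Laplace or Exponential Mechanisms applied to arbitrary low-sensitivity functions of $x$. They may also be the gap-releasing mechanisms of [2], charged the alignment cost of their outputs.

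**Theorem 2.** For all sufficiently large $k$, there is a family $\mathcal F$ with $n=k^{O(1)}$ and $|\mathcal F|\le200^k$ such that every composed mechanism with budget $\epsilon\le1$ has error at least $10^{-5}k^2/\epsilon$ on some input.

On this family, one call to the Exponential Mechanism is therefore optimal among composed mechanisms, up to a constant factor. Algorithm 1 is polynomially more accurate.

The proof uses two lemmas, which are proved in the Appendix. Put $s=\lceil k/(400\log_2k)\rceil$.

**Definition 5 (Sparse Family).** The family $\mathcal F$ is *sparse* if every set $U$ of at most $100k^4$ queries satisfies
$$\sum_{S\in\mathcal F:\ |S\cap U|\ge s}|S\cap U|\le3|U|.$$

**Lemma 4.** For large $k$, there is a sparse family with $n=k^{O(1)}$ and $|\mathcal F|\le200^k$ such that $\mathbb E\max_{S\in\mathcal F}y(S)\ge0.985k$ when $y$ is uniform on $[0,1]^n$.

**Lemma 5.** Let $k$ be large, let $\mathcal F$ be sparse, and let $y$ be uniform on $[0,1]^n$. Consider a $T$-step mechanism whose step densities are positive and continuously differentiable in $y$, with uniformly bounded gradients $\Delta_t=\nabla_y\ln p_t$. If
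$$V:=\mathbb E\sum_t\|\Delta_t\|_1^2\le(k/1000)^2,$$
then $\mathbb E\,y(\hat S)\le0.6k$. Here $\|\cdot\|_1$ is the $\ell_1$ norm on $\mathbb R^n$.

*Proof of Theorem 2.* We first smooth each step. Fix the history, and discard outputs whose density is zero. The function
$$x\mapsto\inf_{z\in\mathbb Z^n}\big(\ln p_t(o\mid h,z)+\epsilon_t\|x-z\|_\infty\big)$$
is $\epsilon_t$-Lipschitz and agrees with $\ln p_t$ on $\mathbb Z^n$. Convolve it with a smooth probability density supported in $[-0.1,0.1]^n$, and call the result $u_t$. Let $\tilde p_t$ be the density proportional to $e^{u_t}$.

Let $\bar x$ be the nearest lattice point to $x$, and put $\xi=u_t(o,x)-\ln p_t(o\mid h,\bar x)$. Then $|\xi|\le0.6\epsilon_t\le0.6$. Taking expectations under $p_t(\cdot\mid h,\bar x)$,
$$\mathrm{KL}\big(p_t(\cdot\mid h,\bar x)\,\|\,\tilde p_t(\cdot\mid h,x)\big)=\ln\mathbb Ee^\xi-\mathbb E\xi\le\mathbb E[e^\xi-1-\xi]\le\tfrac23\mathbb E\xi^2\le\tfrac14\mathbb E\epsilon_t^2.$$
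By the chain rule and Pinsker's inequality, the original transcript on $\bar x$ and the smoothed transcript on $x$ are within total variation distance $1/\sqrt8<0.354$.

Now take the family from Lemma 4 and set $x=Ly$, where $L=k/(2000\epsilon)$. We have $\|\nabla_xu_t\|_1\le\epsilon_t$, and $\nabla_x\ln\tilde p_t$ equals $\nabla_xu_t$ minus its conditional mean. The smoothed mechanism thus has $V\le4L^2\epsilon^2=(k/1000)^2$.

By Lemma 5, the original mechanism run on $\bar x$ satisfies $\mathbb E\,y(\hat S)\le0.954k$. Rounding changes each set's total by at most $k/2$. The average error over the inputs $\bar x$ is therefore at least $0.03kL-k$, which exceeds $10^{-5}k^2/\epsilon$ for large $k$. ∎

## 7 Nested Samples and Proof of Lemma 2

The weights $t_j$ grow exponentially, so $A_J$ is far from the identity. We invert it one level at a time. The key fact is that a large sample contains many independent small samples.

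**Lemma 6.** Let $l<i$ and let $g$ be a function of $I_i$. There is a function $h$ of $I_l$ such that
$$(\mathrm{Id}-\Pi_l)P_ig=P_lh,\qquad\|h\|_r\le2\sqrt{r\,m_i/m_l}\;\|g\|_r.$$

*Proof.* Split $I_l$ into $N=m_l/m_i$ blocks of length $m_i$. Let $g_1,\dots,g_N$ be the values of $g$ on these blocks, and let $\bar g$ be their average. Put $\phi=P_ig$ and $h=\bar g-Q_l\phi$. Since $P_l\bar g=\phi$, we have $P_lh=\phi-\Pi_l\phi$.

Also, $h=\mathbb E[\bar g-\phi(S)\mid I_l]$, so $\|h\|_r\le\|\bar g-\phi(S)\|_r$.

Given $S$, the $g_a$ are independent with mean $\phi(S)$. Let $g_a'$ be conditionally independent copies. Jensen's inequality, symmetrization and Khintchine's inequality give
$$\|\bar g-\phi(S)\|_r\le\frac1N\Big\|\sum_a(g_a-g_a')\Big\|_r\le\frac{\sqrt r}N\Big\|\sum_a(g_a-g_a')^2\Big\|_{r/2}^{1/2}.$$
Each block is an $m_i$-sample, so $\|g_a-g_a'\|_r\le2\|g\|_r$. The triangle inequality for $\|\cdot\|_{r/2}$ bounds the right side by $2\sqrt{r/N}\,\|g\|_r$. ∎

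It matters that the error has the form $P_lh$. This lets the induction use the damping already established at level $l$.

*Proof of Lemma 2.* All operator norms are taken with respect to $\|\cdot\|_r$. We prove by induction on $j=0,\dots,J$ that $A_j$ is invertible and that
$$t_l\,\|A_j^{-1}P_l\|\le2^{j-l}\quad(1\le l\le j),\tag{2}$$
$$\|A_j^{-1}P_{j+1}\|\le\frac3{2W_j}.\tag{3}$$
For $j=0$ we have $A_0=\mathrm{Id}$, and (2) is vacuous.

We first derive (3) from (2). Let $\phi=P_{j+1}g$. Since $W_j=1+\sum_{l\le j}t_l$,
$$W_j\phi=A_j\phi+\sum_{l\le j}t_l(\mathrm{Id}-\Pi_l)\phi.$$
By Lemma 6, $(\mathrm{Id}-\Pi_l)\phi=P_lh_l$ with $\|h_l\|_r\le2\sqrt r\,\Gamma^{-(j+1-l)/2}\|g\|_r$. Apply $A_j^{-1}$ and use (2):
$$W_j\|A_j^{-1}\phi\|_r\le\|g\|_r+\sum_{l\le j}2^{j-l}\|h_l\|_r\le\Big(1+\sqrt r\sum_{u\ge1}\big(2/\sqrt\Gamma\big)^u\Big)\|g\|_r.$$
Because $2/\sqrt\Gamma=1/(3\sqrt r)\le1/3$, the factor in parentheses is at most $3/2$. This proves (3).

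Next, for $j<J$, we advance to $j+1$. Write
$$A_{j+1}=A_j(\mathrm{Id}+E),\qquad E=t_{j+1}A_j^{-1}P_{j+1}Q_{j+1}.$$
By (3) and $t_{j+1}=W_j/3$, we have $\|E\|\le t_{j+1}\|A_j^{-1}P_{j+1}\|\le1/2$. Hence $\mathrm{Id}+E$ has an inverse of norm at most 2, and
$$A_{j+1}^{-1}=(\mathrm{Id}+E)^{-1}A_j^{-1}.$$
For $l\le j$, the bound in (2) therefore at most doubles. For $l=j+1$, it is at most $2\cdot\frac12=1$. This proves (2) for $j+1$.

The lemma is (3) with $j=J$. ∎

## 8 Conclusions and Future Work

We showed that, for inverse-polynomial $\delta$, every constrained top-$k$ problem admits error polynomially below the quadratic rate. We also showed that composing pure mechanisms cannot achieve this in general.

The main open question is whether error $k^{3/2}$, up to logarithmic factors in $n$ and $1/\delta$, is possible for every constraint. Other directions include an exponent that does not depend on $\delta$, and efficient algorithms for families that have an optimization oracle.

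## Appendix A: Proofs

### A.1 Proof of Lemma 4

Divide the queries into $k$ groups of size $q=k^{16000}$. Form $\mathcal F$ from $200^k$ independent sets, each containing one uniform query from every group.

**Sparsity.** Fix $U$ of size $a\le100k^4$. For one random set $S$, let $X=|S\cap U|$ if this number is at least $s$, and let $X=0$ otherwise. We have $\mathbb P(|S\cap U|\ge u)\le(a/q)^u$. Since $a/\sqrt q\le q^{-1/4}\le1/2$,
$$\mathbb E\,q^{X/2}\le1+\sum_{u\ge s}(a/\sqrt q)^u\le1+2q^{-s/4}\le1+2^{1-10k}\le1+200^{-k}.$$
By independence and Markov's inequality, the sum of the $200^k$ copies of $X$ exceeds $3a$ with probability at most $e\,q^{-3a/2}$. There are at most $(kq)^a$ choices of $U$. Sparsity therefore fails with probability at most $e\sum_{a\ge1}(k/\sqrt q)^a=o(1)$. Removing duplicate sets preserves it.

**A good set exists.** With probability $1-o(1)$ over $y$, every group has at least $q/150$ entries that are at least $0.99$. In that case, the probability that no sampled set consists entirely of such entries is at most $\exp(-(200/150)^k)$. By Markov's inequality, all but an $o(1)$ fraction of the families contain such a set with probability at least $0.999$ over $y$. These families satisfy $\mathbb E\max_Sy(S)\ge0.985k$, so some family has both properties. ∎

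### A.2 Proof of Lemma 5

Let $h_t$ be the transcript after $t$ steps. Let $\mathcal G_t$ be generated by $(y,h_t)$, and let $\mathcal G_t^i$ be generated by $(y_{-i},h_t)$, where $y_{-i}$ omits coordinate $i$.

The bounded gradients justify differentiation under the integrals below. In particular, $M_t=\sum_{u\le t}\Delta_u$ is a martingale for $\mathcal G_t$. Writing $V_i=\mathbb EM_{T,i}^2$, we have $\sum_iV_i\le V$. Define
$$\nu_t(S)=\mathbb P(\hat S=S\mid\mathcal G_t),\qquad a_t(i)=\mathbb P(i\in\hat S\mid\mathcal G_t).$$

**Step 1: Activation times.** Put $\eta=k^{-2}$. Let $\sigma_i$ be the first $t\ge0$ such that
$$\mathbb E\big[\mathbf 1\{i\in\hat S\}+M_{T,i}^2\mid\mathcal G_t^i\big]\ge\eta,$$
or $\infty$ if there is none. Given the transcript, $\sigma_i$ does not depend on $y_i$. The set $U=\{i:\sigma_i\le T\}$ contains $\hat S$, and Doob's inequality gives
$$\mathbb E|U|\le(k+V)/\eta\le k^4.$$

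We claim that
$$t<\sigma_i\quad\Longrightarrow\quad a_t(i)\le4\eta.\tag{4}$$
Fix $(y_{-i},h_t)$ with $t<\sigma_i$. Let $\pi$ be the conditional density of $y_i$, and let $\pi_1=\pi\,a_t(i)$, viewed as a function of $y_i$. Both are integrals of the normalized full likelihood over continuations of the transcript. Differentiating and applying Cauchy–Schwarz gives
$$\int|\pi'|\le\mathbb E\big[|M_{T,i}|\mid\mathcal G_t^i\big]\le\sqrt\eta,\qquad\int|\pi_1'|\le\mathbb E\big[|M_{T,i}|\mathbf 1\{i\in\hat S\}\mid\mathcal G_t^i\big]\le\eta.$$
Since $\int\pi=1$ and $\int\pi_1\le\eta$, we get $\pi\ge1/2$ and $\pi_1\le2\eta$ on all of $[0,1]$. This proves (4).

**Step 2: Short lists.** Let $R=600$. For $i\in U$, let $\mathcal L_i$ consist of the $R$ sets containing $i$ with the largest values of $\nu_{\sigma_i}$. Break ties in a fixed order, and take all such sets if there are fewer than $R$. For $i\notin U$, let $\mathcal L_i$ be empty. Put $\chi_i=\mathbf 1\{\hat S\in\mathcal L_i\}$. We claim that
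$$\mathbb E\sum_{i\in\hat S}(1-\chi_i)\le0.04k.\tag{5}$$

Write $a_i=a_{\sigma_i}(i)$, so that $\mathbb E\sum_{i\in U}a_i=k$. Discard $i\in U$ if $a_i\le1/(100k^3)$, or if more than $100k^4$ indices $j$ have $\sigma_j\le\sigma_i$. Since $\mathbb E|U|\le k^4$, each rule discards at most $k/100$ elements of $\hat S$ in expectation.

Partition the remaining indices into classes $U_\lambda$, where $i\in U_\lambda$ if $2^{-\lambda-1}<a_i\le2^{-\lambda}$. There are at most $4\log_2k$ classes, each of size at most $100k^4$.

For $i\in S\cap U_\lambda$, call the pair $(i,S)$ *late* if at least $s$ indices $j\in S\cap U_\lambda$ have $\sigma_j\le\sigma_i$. This property is determined by $\mathcal G_{\sigma_i}$. In each class, at most $s-1$ elements of $\hat S$ are not late. These contribute at most $k/100$ to (5).

By sparsity, class $\lambda$ has at most $3|U_\lambda|$ late pairs. If $i\in S$ and $S\notin\mathcal L_i$, then $\nu_{\sigma_i}(S)\le a_i/R$. Conditioning each pair on $\mathcal G_{\sigma_i}$, the late pairs contribute at most
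$$\mathbb E\sum_\lambda3|U_\lambda|\,\frac{2^{-\lambda}}R\le\frac6R\,\mathbb E\sum_{i\in U}a_i=\frac k{100}.$$
Adding the four contributions proves (5).

**Step 3: Integration by parts.** Let $w_i=y_i(1-y_i)/2\le1/8$. We claim that
$$\mathbb E\big[(y_i-\tfrac12)\chi_i\big]=\mathbb E[w_i\chi_iM_{T,i}].\tag{6}$$
Fix $t$ and $(y_{-i},h_t)$ with $\sigma_i=t$. Let $\Lambda_S(y_i)$ be the likelihood of $h_t$ multiplied by $\nu_t(S)$, and let $G(y_i)=\sum_{S\in\mathcal L_i}\Lambda_S(y_i)$.

By the definition of $\mathcal L_i$, the function $G$ is a maximum of finitely many continuously differentiable functions. It is therefore Lipschitz, and $G'=\sum_{S\in\mathcal L_i}\Lambda_S'$ almost everywhere. Moreover, $\Lambda_S'$ is the integral, over continuations, of the full likelihood times $M_{T,i}\mathbf 1\{\hat S=S\}$.

Since $w_i$ vanishes at 0 and 1, we have $\int(y_i-\frac12)G=\int w_iG'$. Integrating over $(y_{-i},h_t)$ and summing over $t$ proves (6).

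**Step 4: Bounding the martingale.** Let $\tau_S$ be the first $t$ with $\nu_t(S)>4\eta$, and let $\tau=\tau_{\hat S}\le T$. By (4), $\sigma_i\le\tau_S$ for every $i\in S$. With the conventions $M_{-1}=\Delta_0=0$, write
$$M_T=M_{\tau-1}+\Delta_\tau+(M_T-M_\tau).$$
We bound the contribution of each term to $\mathbb E\sum_iw_i\chi_iM_{T,i}$.

*Before $\tau$.* Fix $i$ and $v>0$, and let $\kappa$ be the first time that $|M_{t,i}|>v$. Condition on $\mathcal G_\kappa$ when $\kappa\le T$.

- If $\kappa<\sigma_i$, then $\chi_i=1$ has probability at most $4\eta$, by (4).
- Otherwise, $\mathcal L_i$ is known. The event $\{\chi_i=1,\ \kappa<\tau\}$ requires $\hat S$ to be one of at most $R$ sets, each of conditional probability at most $4\eta$.

Doob's inequality now gives
$$\mathbb P\big(\chi_i=1,\ |M_{\tau-1,i}|>v\big)\le4R\eta V_i/v^2.$$
Use this bound for $v\ge k^{-1/2}$, and use the bound $\mathbb P(i\in\hat S)$ for smaller $v$. Integrating over $v$ yields
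$$\mathbb E\sum_i\chi_i|M_{\tau-1,i}|\le\sqrt k\,(1+4R\eta V)=O(\sqrt k).$$

*At $\tau$.* This term contributes at most $\frac18\,\mathbb E\max_t\|\Delta_t\|_1\le\sqrt V/8$.

*After $\tau$.* When $\tau_S\le T$, define $d^S_i=w_i\mathbf 1\{S\in\mathcal L_i\}$. This vector is known at time $\tau_S$. Hence
$$N_S=\sum_{t>\tau_S}\langle\Delta_t,d^S\rangle$$
is a sum of martingale differences, and the contribution we must bound is $\mathbb EN_{\hat S}$. Every list has at most $R$ members, so $\sum_S|\langle\Delta_t,d^S\rangle|\le R\|\Delta_t\|_1/8$. By orthogonality of martingale differences,
$$\mathbb EN_{\hat S}\le\Big(\sum_S\mathbb EN_S^2\Big)^{1/2}\le R\sqrt V/8.$$

Combining these three bounds with (5) and (6), we obtain
$$\mathbb E\,y(\hat S)-\frac k2\le0.02k+\frac{601}8\cdot\frac k{1000}+O(\sqrt k)\le0.1k$$
for large $k$. ∎
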